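\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\thin}{\mathrm{th}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the packing density of generalized Mat\'ern processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized Mat\'ern model, the points of a marked ground process delete each other according to an arbitrary pairwise rule. We determine how dense the result can be if the ground process is a stationary Poisson process in $\R^d$ and the rule is translation invariant. For non-overlapping equal balls, Mat\'ern II is the unique optimal model, so the volume fraction stays below $2^{-d}$. At $c>1$ times this density overlaps are unavoidable, but their least mean number per ball is asymptotic to $(c-1)^2/(c\log^*d)$ as $d\to\infty$, where $\log^*$ is the iterated logarithm. For non-overlapping compact grains whose volumes differ by a factor of at most $V$, the volume fraction is at most $2^{-d}(1+(\log V)/(2e))$, which is sharp as $d\to\infty$. For fixed $d$ and $V\to\infty$, the least porosity is asymptotic to an explicit multiple of $1/\log V$. In contrast, two successive thinnings approximate every stationary hard-core process.
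\end{abstract}

\section{Introduction}

The second hard-core model of \citet{matern} is popular because its moments are explicit. Its main drawback is its low density: the retained balls cover less than a fraction $2^{-d}$ of $\R^d$, see also \citet{ts}. The model has been extended to random radii and grains \citep{stoyan,mr} and to probabilistic deletion \citep{tbb}. \citet{ds} unified these extensions. Their \emph{generalized Mat\'ern model} admits arbitrary marks and an arbitrary pairwise competition between points, and it still has explicit moments. It is natural to ask whether this freedom removes the drawback.

The closest earlier results concern one particular rule, in which a grain is deleted by every overlapping grain of larger weight. If weights and grains are independent, the volume fraction is at most $2^{-d}$. This was proved in special cases by \citet{ahm} and for arbitrary compact grains by \citet{kh}. \citet{ahm} also showed that the volume fraction can be arbitrarily close to one if the weights depend on the grain sizes. At the other extreme, \citet{hl} study the densest hard-core thinnings when the rule is not restricted at all.

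We optimize over all translation invariant generalized Mat\'ern models with a stationary Poisson ground process. The marks are arbitrary, and the competition may be random, anisotropic, non-transitive and of infinite range. There are four main results.
\begin{enumerate}
\item Every model without overlaps is dominated by a rule with weights. For equal balls, Mat\'ern II is the unique optimum (Theorem~\ref{thm:hard}).
\item In a fixed dimension, the barrier $2^{-d}$ cannot be overcome by tolerating a vanishing number of overlaps per ball. As $d\to\infty$ it can be overcome by any constant factor, and the least number of overlaps is of order $1/\log^*d$. We find the exact constant (Theorem~\ref{thm:soft}).
\item For grains of bounded volume ratio $V$, we find the exact asymptotics of the optimal volume fraction as $d\to\infty$ and as $V\to\infty$ (Theorem~\ref{thm:grains}). In the plane, the least porosity is asymptotic to $20/\log V$.
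\item These limitations belong to a single round of thinning. Two successive generalized Mat\'ern thinnings approximate every stationary hard-core process, and hence approach the density of the best sphere packings (Theorem~\ref{thm:two}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the model and its first two moments. Sections~\ref{sec:hard} and~\ref{sec:soft} treat hard-core and soft-core models, and Section~\ref{sec:grains} treats grains of different sizes. In Section~\ref{sec:beyond} we examine which assumptions matter, by passing to two rounds, to log Gaussian Cox ground processes and to rules that are not pairwise.

\section{Preliminaries}\label{sec:prelim}

We write $|A|$ for the volume of $A\subset\R^d$, $|\lambda|$ for the total mass of a measure $\lambda$, and $B_R$ for the closed ball of radius $R$ around the origin $o$. The iterated logarithm $\log^*x$ is the number of times the natural logarithm has to be applied to $x$ to reach a value of at most one. All functions are assumed to be measurable.

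\vspace{2mm}
\textbf{The generalized Mat\'ern model.} Let $\lambda$ be a finite, non-zero measure on a standard Borel space $\M$ of marks. Let $\Phi$ be a Poisson process on $\R^d\times\M$ with intensity measure $\mathrm{d}\xi\,\lambda(\mathrm{d}m)$. A \emph{rule} consists of a constant $p_0\in(0,1]$ and a function $k:\M\times\M\times\R^d\to[0,1]$. Given $\Phi$, the points are retained independently, the point $(\xi,m)$ with probability
\[
p_0\prod_{(\xi',m')\in\Phi\setminus\{(\xi,m)\}}\bigl(1-k(m,m',\xi'-\xi)\bigr).
\]
Thus $k(m,m',w)$ is the probability that a point with mark $m$ is deleted by a point with mark $m'$ at displacement $w$, whether or not the latter is itself retained. The retained points form the process $\Phi_{\thin}$. This is the translation invariant Poisson case of the model of \citet{ds}, in whose notation $k=\zeta p$. Until Section~\ref{sec:beyond}, the word \emph{model} always has this meaning.

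\vspace{2mm}
\textbf{First and second order properties.} Put $k^*(m,m',w)=k(m',m,-w)$ and
\begin{align*}
\Lambda(m)&=\int_\M\int_{\R^d}k(m,m',w)\dd w\,\lambda(\mathrm{d}m'),\qquad \mu(\mathrm{d}m)=p_0e^{-\Lambda(m)}\lambda(\mathrm{d}m),\\
J(m,m',w)&=\int_\M\int_{\R^d}k(m,m'',y)\,k(m',m'',y-w)\dd y\,\lambda(\mathrm{d}m'').
\end{align*}
By the Mecke formula and the generating functional of the Poisson process \citep{lp}, $\Phi_{\thin}$ has intensity measure $\mathrm{d}\xi\,\mu(\mathrm{d}m)$, and hence intensity $\rho=|\mu|$. In the same way, the ordered pairs of retained points with marks $m,m'$ and displacement $w$ have the intensity measure
\begin{equation}\label{eq:pair}
(1-k)(1-k^*)\,e^{J}\dd w\,\mu(\mathrm{d}m)\,\mu(\mathrm{d}m')
\end{equation}
per unit volume. These formulae are the Poisson case of Propositions 1 and 2 in \citet{ds}.

\vspace{2mm}
\textbf{Grains and priority rules.} Suppose that each mark determines a compact grain $K_m\subset\R^d$ whose volume $v(m)$ is positive and bounded in $m$. The grains $\xi+K_m$ and $\xi'+K_{m'}$ intersect if and only if $\xi'-\xi\in K_m-K_{m'}$. We write
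\[
D(m,m')=|K_m-K_{m'}|.
\]
A model is a \emph{packing} if almost surely no two retained grains intersect. Its volume fraction is $\phi=\int v\dd\mu$, and its porosity is $1-\phi$.

A \emph{priority} is a function $t:\M\to\R$ whose level sets are $\lambda$-null. The associated \emph{priority rule} is given by $p_0=1$ and
\[
k(m,m',w)=\one\{w\in K_m-K_{m'},\ t(m')<t(m)\}.
\]
It yields a packing. This is the rule with global weights of \citet{mr}, and for equal balls it is Mat\'ern II. We shall use the following form of the probability integral transform. If $g\geq0$ is integrable, then
\begin{equation}\label{eq:pit}
m\mapsto\int_{\{t<t(m)\}}g\dd\lambda\quad\text{maps $g\dd\lambda$ to Lebesgue measure on }\Bigl[0,\int g\dd\lambda\Bigr].
\end{equation}

\section{Hard-core models}\label{sec:hard}

In a packing, one of any two conflicting points has to delete the other. The next lemma shows that it is best to settle all conflicts by a single ranking. For constant $v$ and $D$, it is a continuous form of the fact that the transitive tournament has the most unequal scores \citep{landau}. To break ties, we attach an independent uniform variable $u\in[0,1]$ to each mark, and keep the symbols $m$ and $\lambda$ for the extended marks.

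\begin{Lemma}\label{lem:rank}
Let $\lambda$ be a finite measure, $v>0$ a bounded function, $D\geq0$ a symmetric kernel and $\pi\geq0$ a kernel. Put $\Lambda(m)=\int\pi(m,m')\lambda(\mathrm{d}m')$, and assume that
\begin{equation}\label{eq:tour}
\pi(m,m')+\pi(m',m)\geq D(m,m')\quad\text{almost everywhere on }\{\Lambda<\infty\}^2.
\end{equation}
Then there is a priority $t$ on the extended marks such that
\[
\int ve^{-\Lambda}\dd\lambda\leq\int ve^{-\Lambda_t}\dd\lambda,\qquad\text{where }\Lambda_t(m)=\int_{\{t<t(m)\}}D(m,m')\,\lambda(\mathrm{d}m').
\]
In particular, if $D>0$ is constant, then $\int e^{-\Lambda}\dd\lambda\leq(1-e^{-D|\lambda|})/D$.
\end{Lemma}

\begin{proof}
Let $I=ve^{-\Lambda}$ and $t(m,u)=\lambda(I>I(m))+u\,\lambda(I=I(m))$. This is a priority, and $t(m')<t(m)$ implies $I(m')\geq I(m)$. With the convention $0\cdot\infty=0$, symmetrization and \eqref{eq:tour} give
\begin{align}
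\int I\Lambda_t\dd\lambda&=\frac12\iint D(m,m')\min\{I(m),I(m')\}\dd\lambda^2\notag\\
&\leq\frac12\iint\bigl[I(m)\pi(m,m')+I(m')\pi(m',m)\bigr]\dd\lambda^2=\int I\Lambda\dd\lambda.\label{eq:sym}
\end{align}
The right-hand side is finite, since $I\Lambda\leq v$. On $\{I>0\}$, convexity of the exponential function yields
\begin{equation}\label{eq:conv}
ve^{-\Lambda_t}\geq I\,(1+\Lambda-\Lambda_t).
\end{equation}
Integrating \eqref{eq:conv} and using \eqref{eq:sym} proves the first claim. The second follows with $v=1$ from \eqref{eq:pit}.
\end{proof}

\begin{Theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] For every packing there is a priority rule, with the same ground process and the same grains, whose volume fraction is at least as large.
\item[(b)] If a model has almost surely no two retained points within distance $R$, then
\begin{equation}\label{eq:matern}
\rho\leq\frac{1-\exp(-|\lambda|\,|B_R|)}{|B_R|}.
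\end{equation}
Equality holds if and only if the retained locations form the Mat\'ern II process with ground intensity $|\lambda|$ and hard-core distance $R$. In particular, the balls of radius $R/2$ around the retained points cover a fraction less than $2^{-d}$ of space.
\end{enumerate}
\end{Theorem}

\begin{proof}
In a packing, the measure \eqref{eq:pair} vanishes on $\{w\in K_m-K_{m'}\}$. Hence $\max\{k,k^*\}=1$ for almost all such $(m,m',w)$ with $\Lambda(m),\Lambda(m')<\infty$. Therefore $\pi(m,m')=\int k(m,m',w)\dd w$ satisfies \eqref{eq:tour}. Lemma~\ref{lem:rank} gives (a) and, for $K_m=B_{R/2}$, the bound \eqref{eq:matern}. Mat\'ern II attains this bound.

Suppose conversely that equality holds. Then $p_0=1$. Moreover $I>0$ almost everywhere, because $e^{-\Lambda_t}>0$ everywhere. Equality in \eqref{eq:conv} forces $\Lambda_t=\Lambda$ almost everywhere. Thus $\Lambda_t$ does not depend on $u$, which means that the level sets of $I$ are null. Equality in \eqref{eq:sym} now forces $\pi(m,m')=0$ and $\pi(m',m)=|B_R|$ for almost all pairs with $I(m)>I(m')$. Since $\max\{k,k^*\}=1$ on $B_R$, the rule agrees almost everywhere with the priority rule for $-I$.
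\end{proof}

\section{Soft-core models}\label{sec:soft}

The proof of Theorem~\ref{thm:hard} uses that close pairs are strictly forbidden. Many generalized Mat\'ern models only make them rare, so we now ask how rare they can be. Let $B=B_R$, with the unit of length chosen such that $|B|=1$. By \eqref{eq:pair}, the intensity of ordered pairs of retained points within distance $R$ is
\[
\Omega=\iint\int_B(1-k)(1-k^*)\,e^J\dd w\dd\mu^2 .
\]
Hence a typical retained ball of radius $R/2$ meets $\Omega/\rho$ others on average. Define
\[
\kappa_d(c)=\inf\{\Omega/\rho:\ \text{models in $\R^d$ with }\rho\geq c\}.
\]
The intensity $\rho=c$ corresponds to a total ball volume of $c\,2^{-d}$ per unit volume. Lowering $p_0$ reduces $\rho$ and $\Omega/\rho$ by the same factor, so it suffices to consider $\rho=c$.

We first construct models with few overlaps. The rule is that of Mat\'ern II, but the marks have atoms, and points with equal marks ignore each other. The masses of the atoms grow like a tower of exponentials. A similar schedule of trials is used in parallel load balancing \citep{lw}.

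\begin{Lemma}\label{lem:upper}
We have $\kappa_d(1)=0$ for all $d$. For $c>1$,
\[
\limsup_{d\to\infty}\kappa_d(c)\log^*d\leq(c-1)^2/c.
\]
\end{Lemma}

\begin{proof}
Given $a>0$, $\eps>0$ and $n\geq1$, put $s_1=a$ and $s_{j+1}=s_j+\eps e^{s_j}$. Let $\lambda$ be Lebesgue measure on $[0,a]$ plus an atom of mass $\eps e^{s_j}$ at $a+j$ for $j=1,\dots,n$. Take $p_0=1$ and $k(m,m',w)=\one\{w\in B,\ m'<m\}$. Then $\Lambda(a+j)=s_j$, so each atom has $\mu$-mass $\eps$. Close retained points have equal marks. Therefore
\[
\rho=1-e^{-a}+n\eps,\qquad\Omega=\eps^2\sum_{j=1}^n\int_B\exp\bigl(s_j|B\cap(B+w)|\bigr)\dd w.
\]
The choice $n=1$, $\eps=e^{-a}$ gives $\rho=1$ and $\Omega\leq e^{-a}$. Hence $\kappa_d(1)=0$.

Now let $c>1$, fix $a$, and for large $d$ choose
\[
n=\log^*(d/2)-\log^*a,\qquad\eps=(c-1+e^{-a})/n.
\]
Then $\rho=c$. Eventually $\eps\leq1/2$, which implies $s_{j+1}\leq e^{s_j}$ and thus $s_n\leq d/2$. If $\|w\|\geq R/2$, the set $B\cap(B+w)$ lies in a ball of radius $R\sqrt{15/16}$. So each of the integrals above is at most
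\[
2^{-d}e^{d/2}+\exp\bigl(\tfrac d2(15/16)^{d/2}\bigr)=1+o(1).
\]
It follows that $\Omega\leq(1+o(1))(c-1+e^{-a})^2/\log^*d$. Let $a\to\infty$.
\end{proof}

For the lower bound, we sort the marks by the size of $\Lambda$. Marks with bounded $\Lambda$ contribute little more than one unit of intensity. Marks within one storey of a tower of exponentials can hardly compete with each other. Above about $\log^*d$ storeys, common enemies make the retained points cluster so strongly that further storeys are useless.

\begin{Lemma}\label{lem:lower}
Let $c>1$ and $a\geq16$. Every model with $\rho=c$ and $\Omega\leq c$ satisfies
\[
c\leq1+6e^{-a/4}+\tfrac12e^a\,\Omega+\sqrt{(N+1)\,\Omega},\qquad\text{where }N=\log^*\bigl(2\log(2c\,3^d)\bigr).
\]
\end{Lemma}

\begin{proof}
Put
\[
\pi(m,m')=\int_Bk\dd w,\qquad q(m,m')=\int_B(1-k)(1-k^*)\dd w.
\]
The kernel $q$ is symmetric, and since $J\geq0$,
\begin{equation}\label{eq:q}
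\pi(m,m')+\pi(m',m)+q(m,m')\geq1,\qquad\iint q\dd\mu^2\leq\Omega.
\end{equation}
Define $a_0=a$, $\beta_j=e^{-a_j/4}$ and $a_{j+1}=\beta_je^{a_j}=\beta_j^{-3}$. Then $\beta_{j+1}\leq\beta_j/2$, so $\sum_j\beta_j\leq2\beta_0$. Further $a_{j+1}/2\geq\exp(a_j/2)$, whence $a_N\geq4\log(2c\,3^d)$ and
\begin{equation}\label{eq:N}
\beta_j\leq3^{-d}/(2c)\qquad\text{for }j\geq N.
\end{equation}
Consider the sets of marks
\[
T_j=\{\Lambda\geq a_j\},\qquad G_j=\Bigl\{m:\int_{T_j}\pi(m,m')\,\mu(\mathrm{d}m')\geq\beta_j\Bigr\}.
\]
On $T_j$ we have $\lambda\geq e^{a_j}\mu$. Hence $\Lambda\geq\beta_je^{a_j}$ on $G_j$, that is, $G_j\subset T_{j+1}$. We bound the $\mu$-masses of $\M\setminus T_0$, $T_0\setminus G_N$ and $G_N$ in turn.

\emph{Step 1.} Let $\widetilde\lambda$ be the restriction of $e^\Lambda\mu$ to $\M\setminus T_0$. Then $\widetilde\lambda\leq\lambda$ and $\widetilde\lambda\leq e^a\mu$. By \eqref{eq:q}, Lemma~\ref{lem:rank} applies to $\widetilde\lambda$, the kernel $\pi+q/2$ and $D=1$. It gives
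\begin{align*}
1&\geq\int\exp\Bigl(-\int(\pi+q/2)(m,m')\,\widetilde\lambda(\mathrm{d}m')\Bigr)\widetilde\lambda(\mathrm{d}m)\\
&\geq\int_{\M\setminus T_0}\exp\Bigl(-\tfrac12e^a\int q(m,m')\,\mu(\mathrm{d}m')\Bigr)\mu(\mathrm{d}m).
\end{align*}
With $e^{-x}\geq1-x$ we obtain
\begin{equation}\label{eq:step1}
\mu(\M\setminus T_0)\leq1+\tfrac12e^a\,\Omega.
\end{equation}

\emph{Step 2.} If $A\subset T_j\setminus G_j$, then
\begin{equation}\label{eq:sparse}
\iint_{A^2}\pi\dd\mu^2\leq\beta_j\,\mu(A).
\end{equation}
By \eqref{eq:q}, the non-negative number $\iint_{A^2}q\dd\mu^2$ is then at least $\mu(A)(\mu(A)-2\beta_j)$, and hence at least $(\mu(A)-2\beta_j)_+^2$. We apply this to $A_j=T_j\setminus T_{j+1}$ for $0\leq j<N$ and to $A_N=T_N\setminus G_N$. These sets form a partition of $T_0\setminus G_N$, so $\sum_{j\leq N}(\mu(A_j)-2\beta_j)_+^2\leq\Omega$. The Cauchy--Schwarz inequality gives
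\begin{equation}\label{eq:step2}
\mu(T_0\setminus G_N)\leq4\beta_0+\sqrt{(N+1)\,\Omega}.
\end{equation}

\emph{Step 3.} Fix $j\geq N$ and let $E=G_j\setminus G_{j+1}$. Write $k_B(m,m',y)=k(m,m',y)\one_B(y)$ and
\[
\theta(m,m',w)=\int_{T_j}\int_{\R^d}k_B(m,m'',y)\,k_B(m',m'',y-w)\dd y\,\mu(\mathrm{d}m'').
\]
Then $0\leq\theta\leq c$ and $J\geq e^{a_j}\theta$.

We first show that $\theta$ is not too small on average. Let $f\geq0$ be bounded and vanish outside $B$, and let $B'=B_{R/2}$. We have $\one_B\geq2^d\,\one_{B'}*\one_{B'}$, and $f*\one_{B'}$ vanishes outside a set of volume $(3/2)^d$. Therefore
\[
\int_B\int f(y)f(y-w)\dd y\dd w\geq2^d\,\|f*\one_{B'}\|_2^2\geq3^{-d}\Bigl(\int f\Bigr)^2.
\]
Apply this to $f(y)=\int_Ek_B(m,m'',y)\,\mu(\mathrm{d}m)$ and integrate over $m''\in T_j$. The Cauchy--Schwarz inequality, $\mu(T_j)\leq c$ and $E\subset G_j$ yield
\begin{equation}\label{eq:theta}
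\iint_{E^2}\int_B\theta\dd w\dd\mu^2\geq\frac{3^{-d}}{c}\Bigl(\iint_{E\times T_j}\pi\dd\mu^2\Bigr)^2\geq\frac{3^{-d}}{c}\beta_j^2\mu(E)^2\geq2\beta_j^3\mu(E)^2,
\end{equation}
where the last inequality is \eqref{eq:N}.

On the other hand, $\theta>\beta_j^3$ implies $J\geq1/\beta_j$. Since $k+k^*+(1-k)(1-k^*)\geq1$, we have everywhere
\[
\theta\leq\beta_j^3+c\,\bigl[k+k^*+(1-k)(1-k^*)\,e^{J-1/\beta_j}\bigr].
\]
We integrate over $E^2\times B$. As $E\subset T_{j+1}\setminus G_{j+1}$, the bound \eqref{eq:sparse} is available with index $j+1$. Together with \eqref{eq:theta} this gives
\[
\beta_j^3\mu(E)^2\leq2c\,\beta_{j+1}\,\mu(E)+c\,\Omega\,e^{-1/\beta_j}.
\]
Now $\mu(E)\leq c$, $\Omega\leq c$, $c\leq1/\beta_j$ and $\beta_{j+1}=\exp(-\beta_j^{-3}/4)\leq e^{-1/\beta_j}$. Hence
\[
\mu(E)^2\leq3\beta_j^{-5}e^{-1/\beta_j}\leq\beta_j^2,
\]
because $1/\beta_j\geq e^4$ and $3x^7\leq e^x$ for $x\geq e^4$.

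Finally, $\Lambda$ is finite $\mu$-almost everywhere, so $\mu$-almost every mark lies in only finitely many $G_j$. Thus
\begin{equation}\label{eq:step3}
\mu(G_N)\leq\sum_{j\geq N}\mu(G_j\setminus G_{j+1})\leq2\beta_0.
\end{equation}
Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:soft}
In every dimension, $\kappa_d(c)=0$ if and only if $c\leq1$. For every fixed $c>1$,
\[
\kappa_d(c)\sim\frac{(c-1)^2}{c\,\log^*d}\qquad\text{as }d\to\infty.
\]
\end{Theorem}

\begin{proof}
The case $c\leq1$ and the asymptotic upper bound are contained in Lemma~\ref{lem:upper}. Let $c>1$ and choose $a\geq16$ with $6e^{-a/4}<c-1$. For fixed $d$, Lemma~\ref{lem:lower} bounds $\Omega$ away from zero, so $\kappa_d(c)>0$.

For the asymptotic lower bound it suffices, by Lemma~\ref{lem:upper}, to consider models with $\rho=c$ and $\Omega\to0$ as $d\to\infty$. For large $d$ we have $N\leq\log^*d+1$. Lemma~\ref{lem:lower} then gives
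\[
\liminf_{d\to\infty}\Omega\log^*d\geq(c-1-6e^{-a/4})^2.
\]
Let $a\to\infty$.
\end{proof}

\begin{Remark}
The ratio $\Omega/\rho$ equals $\rho$ times Ripley's $K$-function at $R$. Consider a stationary packing of equal balls with volume fraction above $2^{-d}$, for instance above $25\%$ in the plane. By Theorem~\ref{thm:soft}, no sequence of models with Poisson ground process approximates both its intensity and its $K$-function.
\end{Remark}

\section{Application to packings with grains of different sizes}\label{sec:grains}

For $V\geq1$, let $\phi_d(V)$ be the supremum of the volume fractions of all packings in $\R^d$ whose grain volumes lie in $[1,V]$. The supremum extends over the ground intensity, the marks, the compact grains and the rule. By scaling, only the ratio of the two bounds on the volume matters. Put
\[
H_d=\sum_{j=1}^d\frac1j\binom dj.
\]

\begin{Theorem}\label{thm:grains}
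\begin{enumerate}
\item[(a)] For all $d$ and $V$,
\[
\phi_d(V)\leq2^{-d}\Bigl(1+\frac{\log V}{2e}\Bigr).
\]
For fixed $V$, the ratio of the two sides tends to one as $d\to\infty$.
\item[(b)] For fixed $d$,
\[
1-\phi_d(V)\sim\frac{4dH_d}{\log V}\qquad\text{as }V\to\infty.
\]
The constant $4dH_d$ equals $4$, $20$ and $58$ for $d=1,2,3$.
\end{enumerate}
Both asymptotics are attained by balls and priority rules.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:hard}(a), it suffices to consider priority rules, for which $\phi=\int ve^{-\Lambda_t}\dd\lambda$. Following \citet{kh}, we remove the shapes by the Brunn--Minkowski inequality for compact sets \citep{gardner}:
\begin{equation}\label{eq:bm}
D(m,m')\geq\bigl(v(m)^{1/d}+v(m')^{1/d}\bigr)^d\geq2^d\sqrt{v(m)v(m')}.
\end{equation}
The first inequality is an equality for balls.

(a) Let $S(m)=2^d\int_{\{t<t(m)\}}\sqrt v\dd\lambda$. Then $\Lambda_t\geq\sqrt v\,S$, and \eqref{eq:pit} gives
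\[
\phi\leq\int\sqrt v\,e^{-\sqrt vS}\,\sqrt v\dd\lambda\leq2^{-d}\int_0^\infty\max_{1\leq z\leq\sqrt V}ze^{-zs}\dd s.
\]
The maximum is attained at $z(s)=\min\{\s\!qrt V,\max\{1,1/s\}\}$, the point of $[1,\sqrt V]$ nearest to $1/s$. The intervals $[0,V^{-1/2}]$, $[V^{-1/2},1]$ and $[1,\infty)$ contribute $1-1/e$, $(\log V)/(2e)$ and $1/e$ to the integral. This proves the bound.

For its sharpness, take $\M=[0,T]$, $t(s)=s$, $\lambda(\mathrm{d}s)=2^{-d}z(s)^{-1}\mathrm{d}s$ and balls of volume $z(s)^2$. As $d\to\infty$, we have $2^{-d}D(s,s')\to z(s)z(s')$ uniformly. Hence $2^d\phi\to\int_0^Tz(s)e^{-z(s)s}\dd s$, and we let $T\to\infty$.

(b) Put $L=d^{-1}\log V$ and $x(m)=d^{-1}\log(V/v(m))\in[0,L]$, and let $\mathrm{d}\omega=v\dd\lambda$. The function
\[
g(y)=(1+e^{-y})^d-1=\sum_{j=1}^d\binom dje^{-jy}
\]
is decreasing on $\R$, and $\int_0^\infty g=H_d$. Define
\[
s(m)=\omega(t<t(m)),\qquad P(m)=\int_{\{t<t(m)\}}g\bigl(x(m)-x(m')\bigr)\,\omega(\mathrm{d}m').
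\]
By \eqref{eq:bm} we have $\Lambda_t\geq s+P$, and by \eqref{eq:pit} we have $\int e^{-s}\dd\omega=1-e^{-|\omega|}$. Therefore
\begin{equation}\label{eq:por}
1-\phi\geq e^{-|\omega|}+\int e^{-s}(1-e^{-P})\dd\omega,
\end{equation}
with equality for balls.

\emph{Construction.} Use balls with marks $x\in[0,L-1]$ and priority $t(x)=x$, so that large balls win. Let $\omega$ have the increasing density $2/(L-x)$. Then $e^{-s(x)}=(1-x/L)^2$ and $P(x)\leq2H_d/(L-x)$. Consequently
\[
1-\phi\leq L^{-2}+\int_0^{L-1}\frac{4H_d}{L^2}\dd x\leq\frac{4H_d}{L}.
\]

\emph{Optimality.} Consider any priority rules with $L\to\infty$ and $1-\phi=O(1/L)$. Fix $\delta\in(0,1)$ and $n\geq1$, and put
\[
A_i=\{(i-1)\delta<s\leq i\delta,\ P\leq\delta\},\qquad i=1,\dots,n.
\]
By \eqref{eq:por}, eventually $|\omega|\geq n\delta$, and $\omega(s\leq n\delta,\ P>\delta)\to0$. Hence $\omega(A_i)\to\delta$.

We claim that the sets $A_i$ occupy almost disjoint ranges of sizes. Let $l_i$ be the infimum of $x$ on $A_i\cup\dots\cup A_n$, and let $l_{n+1}=L$. These numbers are non-decreasing in $i$. For $i<n$, choose $m\in A_{i+1}\cup\dots\cup A_n$ with $x(m)\leq l_{i+1}+1$. All marks in $A_i$ precede $m$, so
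\[
\delta\geq P(m)\geq g(1-\sqrt L)\;\omega\bigl(A_i\cap\{x>l_{i+1}+\sqrt L\}\bigr).
\]
Since $g(1-\sqrt L)\to\infty$, the sets $A_i'=A_i\cap\{x\leq l_{i+1}+\sqrt L\}$ still satisfy $\omega(A_i')\to\delta$. On $A_i'$, the function $x$ takes values in an interval of length $\ell_i=l_{i+1}-l_i+\sqrt L$, and $\sum_i(\ell_i+2)\leq(1+o(1))L$.

Next, every finite measure $\sigma$ on $[0,\ell]$ satisfies
\begin{equation}\label{eq:energy}
\frac12\iint e^{-j|x-x'|}\dd\sigma^2\geq\frac{|\sigma|^2}{j\ell+2}.
\end{equation}
Indeed, the kernel is positive definite, and the measure $\frac j2\mathrm{d}x+\frac12(\delta_0+\delta_\ell)$ on $[0,\ell]$ has mass $1+j\ell/2$ and potential one on that interval. So \eqref{eq:energy} is the Cauchy--Schwarz inequality. Using $g(y)\geq g(|y|)$ and then \eqref{eq:energy}, we obtain
\[
\int_{A_i'}P\dd\omega\geq\frac12\iint_{(A_i')^2}g\bigl(|x(m)-x(m')|\bigr)\dd\omega^2\geq\frac{H_d\,\omega(A_i')^2}{\ell_i+2}.
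\]
On $A_i'$ we have $e^{-s}(1-e^{-P})\geq e^{-i\delta}(1-\delta)P$. Thus \eqref{eq:por} and the Cauchy--Schwarz inequality give
\[
1-\phi\geq(1-\delta)H_d\sum_{i=1}^n\frac{e^{-i\delta}\omega(A_i')^2}{\ell_i+2}\geq(1-\delta-o(1))\frac{H_d}{L}\Bigl(\sum_{i=1}^n\delta e^{-i\delta/2}\Bigr)^2.
\]
As $n\to\infty$ and then $\delta\to0$, the last sum tends to $2$.
\end{proof}

\section{Beyond one pairwise thinning of a Poisson process}\label{sec:beyond}

We return to equal balls and drop, one at a time, the three assumptions that there is a single round, that the ground process is Poisson and that the rule is pairwise.

\subsection{Two successive thinnings}

A rule can be applied to any marked point process, in particular to the output of another rule. Iterations of the Mat\'ern II rule which approach random sequential packing were studied by \citet{nb}. With general rules, two rounds already exhaust all possibilities.

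\begin{Theorem}\label{thm:two}
Let $\Xi$ be a stationary point process in $\R^d$ whose interpoint distances are at least $R>0$. Then $\Xi$ is the limit in distribution of processes with hard-core distance $R$, each of which arises from a stationary marked Poisson process by two successive generalized Mat\'ern thinnings. In particular, the supremum of the volume fractions of equal balls attainable in two rounds is the maximal sphere packing density of $\R^d$.
\end{Theorem}

\begin{proof}
Fix $0<\eps<R/2$ and $T>0$. The dilated process $\Xi^\eps=(1+3\eps/R)\,\Xi$ has interpoint distances of at least $R+3\eps$.

The ground process consists of \emph{leaders}, \emph{candidates} and \emph{witnesses}, each with a level in $\{1,\dots,n\}$. Leaders have intensity $1/(\sqrt n\,|B_L|)$ on each level, and a leader at $y$ carries an independent copy $\Xi_y$ of $\Xi^\eps$. Candidates and witnesses have intensity $\gamma$ on each level, and each candidate carries a uniform variable $u$.

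In the first round, a leader of level $i$ at $y$ acts on the ball $y+B_L$. There it deletes all candidates and witnesses of level greater than $i$, and all candidates of level $i$ whose distance from $y+\Xi_y$ exceeds $\eps$.

In the second round, a candidate is deleted by every candidate within distance $R$ whose pair (level, $u$) is lexicographically larger. It is also deleted by every witness of a larger level within distance $R$. Furthermore, every leader deletes all other leaders and all witnesses, at any distance. Only candidates remain, and they have hard-core distance $R$.

Let first $L\to\infty$ and then $n\to\infty$. With probability tending to one, every leader's ball that meets $B_{T+R}$ contains it. The numbers of such leaders on the $n$ levels are independent Poisson variables whose means tend to $n^{-1/2}$ as $L\to\infty$. So, with probability tending to one, there is such a leader, and the smallest level $i$ among them occurs exactly once, say at $y$. By stationarity and independence, $y+\Xi_y$ is distributed as $\Xi^\eps$.

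On this event, the first round leaves no candidates or witnesses of level greater than $i$ in $B_{T+R}$. On level $i$ it leaves all witnesses, and exactly those candidates which lie in the $\eps$-balls around the points of $y+\Xi_y$. These balls have diameter less than $R$ and are more than $R$ apart.

As $\gamma\to\infty$, with probability tending to one, each $\eps$-ball that meets $B_T$ contains a candidate of level $i$, and each location in $B_T$ is within distance $R$ of a witness of level $i$. After the second round, the configuration in $B_T$ then agrees with one obtained by moving each point of $y+\Xi_y$ by at most $\eps$. Letting $\eps\to0$ and $T\to\infty$ proves the convergence.

Because of the hard core, the numbers of points in a bounded set are uniformly bounded, so the intensities converge as well. The last assertion follows by taking for $\Xi$ a uniformly shifted periodic packing of nearly maximal density.
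\end{proof}

\subsection{Log Gaussian Cox ground processes}

\citet{ah} and \citet{ds} also thin Cox processes. Unlike a change of the marks or the rule, this can overcome the bound $2^{-d}$.

\begin{Proposition}\label{prop:cox}
Let $\mathcal L\subset\R^d$ be a lattice with minimal distance greater than $R$, and let $\eta>0$. There is a stationary log Gaussian Cox process with compactly supported covariance function whose Mat\'ern II thinning with hard-core distance $R$ has intensity at least $1/\det\mathcal L-\eta$.
\end{Proposition}

\begin{proof}
Write $\Psi(A)=\int_A\Psi$ for a random intensity function $\Psi$. Given $\Psi$, the thinned process has the intensity function
\begin{equation}\label{eq:cox}
\Psi(x)\int_0^1e^{-u\Psi(x+B_R)}\dd u=\Psi(x)\,\frac{1-e^{-\Psi(x+B_R)}}{\Psi(x+B_R)}.
\end{equation}
Let $b_1,\dots,b_d$ be a basis of the dual lattice, let $Y_j,Z_j$ be independent standard normal variables, and consider the stationary Gaussian field
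\[
W(x)=\sum_{j=1}^d\bigl(Y_j\cos2\pi\langle b_j,x\rangle+Z_j\sin2\pi\langle b_j,x\rangle\bigr).
\]
Almost surely its maximum is positive and is attained exactly on one translate of $\mathcal L$. Put $\Psi=e^{\sigma W}$, and let $U$ be a sufficiently small ball around a maximizer. As $\sigma\to\infty$, we have $\Psi(U)\to\infty$ and $\Psi(x+B_R)/\Psi(U)\to1$ uniformly for $x\in U$. So the integral of \eqref{eq:cox} over $U$ tends to one. By periodicity and Fatou's lemma, the intensity of the thinned process exceeds $1/\det\mathcal L-\eta/2$ for some $\sigma$.

Now replace $Y_j,Z_j$ by $Y_j(\eps x),Z_j(\eps x)$, for independent copies of a continuous, centred, stationary Gaussian field with unit variance and compactly supported covariance function. The resulting field is stationary and has compactly supported covariance function. As $\eps\to0$, it converges locally uniformly to a copy of $W$. Fatou's lemma, applied to \eqref{eq:cox} at $x=o$, completes the proof.
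\end{proof}

\subsection{Rules that are not pairwise}

\citet{tbb} mention that retention could depend on configurations of three or more points. Let $B=-B$ be a convex body. A \emph{local rule} retains $(\xi,m)\in\Phi$ according to an arbitrary $\{0,1\}$-valued function of $m$ and of the marked configuration of the other points in $\xi+B$, viewed from $\xi$. Additional randomness can be included in the marks. The following proof adapts the counting of cyclic shifts that bounds the size of a comma-free code \citep{ggw}.

\begin{Proposition}\label{prop:tile}
Suppose that $B$ tiles $\R^d$ by the translations of a lattice $\mathcal L$, as do intervals, cubes and centrally symmetric hexagons. If a local rule applied to the Poisson process $\Phi$ almost surely retains no two points with difference in $B$, then $\rho\leq(1-e^{-|\lambda||B|})/|B|$. Thus Mat\'ern II is optimal among all such rules.
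\end{Proposition}

\begin{proof}
Insert two points $(o,m)$ and $(w,m')$ with $w\in B$ into $\Phi$, and let $\chi$ and $\chi'$ indicate their retention. By the Mecke formula, $\E\chi\chi'=0$ for almost all $(m,m',w)$. Let $\Phi_0$ be the restriction of $\Phi$ to $B\cap(w+B)$. Given $\Phi_0$, the two indicators are independent. Hence, almost surely, $\E[\chi\mid\Phi_0]=0$ or $\E[\chi'\mid\Phi_0]=0$. It follows that $\chi\chi'=0$ almost surely under every coupling of Poisson processes on $B$ and on $w+B$ which agree on the intersection.

Now take a marked Poisson process of the same intensity on the torus $\R^d/\mathcal L$, and apply the rule to its periodic extension. Every translate of $B$ is a fundamental domain, so the configuration in it is Poisson. The expected number of retained points on the torus is therefore $\rho|B|$. Any two points of the torus have representatives with difference in $B$, and their two windows are coupled as above. By the Mecke formula, almost surely at most one point is retained. None is retained if the torus is empty, which has probability $e^{-|\lambda||B|}$.
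\end{proof}

\begin{Remark}
Euclidean balls do not tile $\R^d$ for $d\geq2$. For them, Theorem~\ref{thm:hard} covers all pairwise rules, but we do not know whether Mat\'ern II remains optimal among all local rules.
\end{Remark}

\end{document}
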